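# BEST-BASIS SHRINKAGE AT BOUNDED SIGNAL-TO-NOISE RATIO: ADAPTATION IS POSSIBLE EXACTLY WHEN GAUSSIAN NOISE CANNOT BE COMPRESSED

Claude

*Autonomous unpublished manuscript*

**Abstract.** A best-basis fit to a Gaussian linear model selects an orthonormal basis from a library and then shrinks or thresholds the coefficients. This paper determines for which libraries, finite or infinite, the selection is asymptotically free. The dimension tends to infinity, the average signal-to-noise ratio stays bounded, the variance is known or consistently estimated, and normalized risks are compared up to an additive o(1). Four statements are shown to be equivalent. First, searching the library cannot reduce the ℓ₁ norm of white noise to first order. Second, estimated risk, loss and risk converge together, uniformly over the library and over regular odd coordinatewise rules. Third, minimizing estimated risk matches the best odd coordinatewise rule in the best basis. Fourth, some estimator matches the best shrunken soft-threshold rule in the best basis. The proof rests on a nonasymptotic structure theorem for sets of orthogonal matrices. Consequences include conservative confidence balls after any data-based choice within such a library, and exact boundaries for Haar wavelet packets, learned block transforms and products of plane rotations. For monotone linear shrinkage a different necessary and sufficient condition holds.

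*Key words:* basis library, empirical Bayes, REACT, Stein's unbiased risk estimate, Sudakov minoration, thresholding.

## 1. INTRODUCTION

The REACT method of Beran (2000) rotates a linear model into a well-chosen basis, estimates the risks of candidate shrinkage rules, and uses the rule whose estimated risk is least. Beran found that the basis matters far more than the form of shrinkage. He remarked that his asymptotics permit a choice among finitely many bases, and that in practice the choice is helped by looking at the data. How much looking is permissible was left open. The same question arises for wavelet packets, learned transforms, and other methods that let the data pick a sparse basis.

In canonical form, the model consists of independent vectors z ~ N_p(ξ, σ²I) and z̄ ~ N_{n−p}(0, σ²I). We write z = ξ + σZ. The risk of an estimator is R(ξ̂, ξ) = p⁻¹E|ξ̂ − ξ|². As in Beran's paper, ave(·) is the average of the components, a prime denotes transposition, and limits as p → ∞ are taken uniformly over balls

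$$\mathcal B(r)=\{\xi:\operatorname{ave}(\xi^2)\le\sigma^2 r\}.$$

Let 𝓛_p be any nonempty set of p × p orthogonal matrices. We consider a procedure in three steps.

1) *Test on noise.* Search the library for the basis in which simulated white noise is sparsest, and record the mean saving

$$\kappa_p=\sqrt{2/\pi}-E\inf_{U\in\mathcal L_p}\operatorname{ave}|U'Z|. \tag{1}$$

2) *Risk estimation.* For each basis, and each sufficiently regular odd function applied to the coefficients U′z, compute Stein's estimate of risk.

3) *Adaptation.* Use the basis and function with least estimated risk.

The main result is a dichotomy. If κ_p → 0, the fit in step 3 is asymptotically as good, on every ball, as the best odd coordinatewise rule in the best basis. Its estimated risk is also consistent. If κ_p does not tend to zero, then on no ball can any estimator match even the best shrunken soft-threshold rule in the best basis. So for these rules the REACT recipe succeeds whenever any method does.

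Condition (1) involves one cost function, one direction of deviation, and no signal. It nevertheless controls all signals in the ball and all regular rules. This is special to nonlinear rules. For monotone linear shrinkage, adaptation can be possible even though estimated risks are not uniformly consistent.

Section 2 defines the procedure, states the dichotomy, relates it to earlier work and applies it to several libraries. Section 3 treats confidence sets and monotone linear shrinkage. Section 4 contains the structure theorem and the proofs.

## 2. PROCEDURE AND EXAMPLES

### 2.1 Libraries of bases

Coefficients often fall into groups that deserve different treatment, such as low and high frequencies. Fix an integer m ≥ 1 that does not depend on p. A *marked basis* B = (U, ω) consists of an orthogonal matrix U with columns u_i and a vector of marks ω ∈ {1, …, m}^p. A *library* 𝓛_p is any nonempty set of marked bases. Its *compression index* is

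$$\kappa_p=p^{-1}E\sup_{B\in\mathcal L_p}\sum_{i=1}^p\omega_i\big(\sqrt{2/\pi}-|u_i'Z|\big). \tag{2}$$

For m = 1 this is (1). The normalized supremum is an mp^{−1/2}-Lipschitz function of Z. One exact search on one simulated noise vector therefore estimates κ_p with error O_P(p^{−1/2}).

### 2.2 Candidate estimators and estimated risks

A *rule* θ = (θ₁, …, θ_m) is an m-tuple of odd Borel functions. Oddness makes the fit independent of the arbitrary signs of the basis vectors. The candidate estimators are

$$\hat\xi(B,\theta)=\sum_i\theta_{\omega_i}(u_i'z)\,u_i .$$

Let L(B, θ, ξ) = p⁻¹|ξ̂(B, θ) − ξ|² be the loss and ρ(B, θ, ξ) the risk. Three classes of rules will be used.

*The full class* Θ_∞ contains all rules, including hard thresholding and the Bayes rules for all symmetric priors.

*The regular class* Θ_K, for K ≥ 1, requires each θ_j to be absolutely continuous with a derivative θ̇_j whose supremum norm and total variation are at most K. At a jump, θ̇_j is the average of its one-sided limits. This class is invariant under changes of scale.

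*The shrunken soft-threshold class* Θ_ST consists of the rules θ_j(y) = c_j sgn(y)(|y| − t_j)₊ with 0 ≤ c_j ≤ 1 and t_j ≥ 0. It is contained in Θ₂.

The ideal risk of a class Θ is

$$\rho^*(\Theta,\xi)=\inf_{B\in\mathcal L_p}\inf_{\theta\in\Theta}\rho(B,\theta,\xi).$$

For a regular rule, with y = U′z, the risk estimate of Stein (1981) is

$$\hat\rho(B,\theta)=p^{-1}\sum_i\big[(\theta_{\omega_i}(y_i)-y_i)^2+2\hat\sigma^2\dot\theta_{\omega_i}(y_i)-\hat\sigma^2\big]. \tag{3}$$

We assume throughout that, for every r > 0,

$$\lim_{p\to\infty}\ \sup_{\sigma>0}\ \sup_{\xi\in\mathcal B(r)}E|\hat\sigma^2/\sigma^2-1|=0. \tag{4}$$

This holds when σ² is known. It also holds for σ̂² = |z̄|²/(n − p) when n − p → ∞.

### 2.3 Adaptation

Let ξ̂_K be the candidate that minimizes (3) over 𝓛_p × Θ_K. To ensure measurability, minimize to within 1/p over a countable dense subfamily, with rules converging locally uniformly. This restriction does not change the ideal risk.

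Say that a sequence of estimators *matches* a benchmark b(ξ) on 𝓑(r) if

$$\limsup_{p\to\infty}\ \sup_{\xi\in\mathcal B(r)}[R(\hat\xi,\xi)-b(\xi)]\le0 .$$

**Theorem 1.** *Fix m and assume (4). For any sequence of libraries, the following are equivalent.*

*(a) κ_p → 0.*

*(b) For every finite K, every r > 0 and every σ > 0,*

$$\sup_{\xi\in\mathcal B(r)}E\sup_{B\in\mathcal L_p,\ \theta\in\Theta_K}\big(|\hat\rho-\rho|+|L-\rho|\big)\to0 .$$

*(c) There are K_p → ∞ such that ξ̂_{K_p} matches ρ\*(Θ_∞, ·) on 𝓑(r) for every r > 0 and σ > 0.*

*(d) For some r > 0 and some known σ, some sequence of estimators matches ρ\*(Θ_ST, ·) on 𝓑(r).*

Nothing depends on the use of the ℓ₁ norm in (2). Theorem 3 shows that any nonconstant even Lipschitz cost, whether minimized or maximized, gives the same condition.

### 2.4 Connections

*One basis.* Beran and Dümbgen (1998) gave covering conditions under which minimizing estimated risk succeeds for linear shrinkage in a fixed basis. Donoho and Johnstone (1995) treated soft thresholding. Matching the best coordinatewise rule in a fixed basis is the compound decision problem studied by Zhang (1997), Brown and Greenshtein (2009) and Jiang and Zhang (2009). Ghosh, Ignatiadis, Koehler and Lee (2025) analyze minimization of Stein's estimate for that purpose.

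*Best-basis denoising.* Coifman and Wickerhauser (1992) introduced best-basis search with additive costs. Krim, Tucker, Mallat and Donoho (1999) used estimated risk as the cost. For a library containing M distinct vectors, Donoho and Johnstone (1994) came within a factor of order log M of the ideal keep-or-kill risk. Birgé and Massart (2001) developed a general theory of such bounds. Those results need no bound on the signal, and they say more than Theorem 1 when the ideal risk is very small. Theorem 1 has leading constant one, competes with all odd rules, and identifies exactly the libraries for which this is possible.

*Aggregation and tuning.* Oracle inequalities with leading constant one are known for finite lists of projections (Leung and Barron 2006), affine estimators (Bellec 2018) and Lipschitz estimators (Bellec and Zhang 2021). They are also known for finite unions of ordered families (Bellec and Yang 2020) and convex hulls of finite affine lists (Peng 2026). The accompanying lower bounds concern specially constructed lists. The impossibility half of Theorem 1 applies to every library that fails the test. I know of no earlier necessary and sufficient condition for nonlinear best-basis estimation.

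*Projection pursuit.* Diaconis and Freedman (1984) and Bickel, Kur and Nadler (2018) studied when a search over directions finds spurious non-Gaussian structure in a Gaussian sample. Theorems 3 and 4 answer the corresponding question for an arbitrary family of complete bases, and then allow a signal to be present.

### 2.5 Some libraries

Take m = 1. If every basis in the library lies within operator-norm distance η of one of N fixed bases, Gaussian concentration gives

$$\kappa_p\le\eta+\sqrt{2p^{-1}\log N}. \tag{5}$$

*Haar wavelet packets.* Let p and q ≤ p/2 be powers of two. Allow all prunings of the packet tree whose leaves contain at least q vectors. There are at most 2^{p/q} of them, so κ_p → 0 if q → ∞. Now fix q. Each of the p/(2q) nodes of size 2q may be split or not, independently of the others. The two ℓ₁ costs at such a node have equal means and are not almost surely equal. Hence κ_p ≥ c_q > 0. Adaptation is therefore possible *if and only if q → ∞*. In particular, it is impossible for the full packet library.

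*A learned block transform.* Divide z into k blocks of length d and apply the same unknown orthogonal d × d matrix to each. These matrices have an η-net of size (3/η)^{d²}, so (5) tends to zero if d/k → 0.

Conversely, let s = ⌊min(k, d/4)⌋. Using only the first s noise blocks, choose the matrix to rotate them into the first s coordinates. The mean cost of each falls from d√(2/π) to at most d/2. The mean costs of the other blocks are unchanged. Thus κ_p ≥ s/(4k), and adaptation is possible *if and only if d/k → 0*.

*Plane rotations.* Start from a fixed basis and apply up to g ≤ p/2 Givens rotations to its columns, with arbitrary pairs and angles. At most 2g columns change, so κ_p ≤ √(2g/p). Rotating g disjoint noise pairs onto coordinate axes gives κ_p ≥ (2√(2/π) − √(π/2))g/p. Adaptation is possible *if and only if g = o(p)*. A covering argument based on (5) would pay order g log p for the choice of pairs and miss this boundary.

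*One reflection.* All matrices I − 2vv′ with |v| = 1 lie at Frobenius distance 2 from the identity. One of them maps Z onto a coordinate axis, so κ_p → √(2/π). Small entropy in the Frobenius norm is therefore not sufficient.

## 3. EXTENSIONS

### 3.1 Confidence sets after a search

Beran (2000) asked whether Stein's confidence balls can be centered at thresholding estimators. Genovese and Wasserman (2005) did this for a fixed wavelet basis. Theorem 1 settles when the basis may be chosen too. For any measurable data-based choice (B̂, θ̂), let

$$\hat C=\{x:\ p^{-1}|x-\hat\xi(\hat B,\hat\theta)|^2\le\hat r^2\},\qquad \hat r^2=\hat\rho(\hat B,\hat\theta)+\epsilon_p\hat\sigma^2 .$$

**Corollary.** *Fix m and K, and assume (4). If κ_p → 0, there are ε_p → 0 with the following property. For every choice (B̂, θ̂) in 𝓛_p × Θ_K, and uniformly on each ball, P(ξ ∈ Ĉ) → 1 and r̂² − L(B̂, θ̂, ξ) → 0 in probability.*

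*If κ_p does not tend to zero, there are a fixed rule in Θ₁ and a choice B̂ such that lim inf P(ξ ∈ Ĉ) = 0 at ξ = 0, σ = 1, for every sequence ε_p → 0.*

In the first case the ball is conservative. Its geometrical loss, the largest normalized squared distance from ξ to a point of Ĉ, is still four times the loss of its center, up to o_P(1).

### 3.2 Linear shrinkage in economical bases

Now let 𝓛_p be a library of unmarked ordered bases, and allow only Beran's monotone shrinkage vectors 1 ≥ f₁ ≥ … ≥ f_p ≥ 0. The ideal risk and the appropriate index are

$$\rho^*_M(\xi)=\inf_{U,f}\operatorname{ave}[\sigma^2f^2+(1-f)^2(U'\xi)^2],\qquad 
\kappa_p^M=p^{-1}E\sup_{U,\ 0\le k\le p}\sum_{i\le k}[(u_i'Z)^2-1].$$

**Theorem 2.** *Assume (4). If κ_p^M → 0, one sequence of estimators matches ρ\*_M on every ball. Otherwise no sequence matches it on any ball, even with σ known.*

The analogue of Theorem 1(b) fails here. Consider all bases with u_k ∈ span(e₁, …, e_{k+1}) for k < p. Then Σ_{i≤k}(u_i′Z)² ≤ Σ_{i≤k+1}Z_i², so κ_p^M → 0. Yet any unit vector can serve as the last column. Take u_p = z/|z| and f = (1, …, 1, 0). At ξ = 0 the loss is zero, while the estimated risk tends to 2σ². Accordingly, the estimator in Theorem 2 searches a modified list of smoothers.

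## 4. SUPPORTING ASYMPTOTICS

By scale invariance we take σ = 1. The variable ζ is standard normal, φ is its density, and ‖·‖ is the Frobenius norm. Constants may change from line to line. We use three standard facts; see Ledoux and Talagrand (1991) for the first two and Nourdin, Peccati and Viens (2014) for the third.

*Concentration.* A Λ-Lipschitz function Y of Z has variance at most Λ², and P(|Y − EY| > t) ≤ 2exp(−t²/2Λ²). For N such functions,

$$E\max_j(Y_j-EY_j)^2\le C\Lambda^2\log(2N). \tag{6}$$

*Sudakov's inequality.* A set T with Gaussian width w = E sup_{t∈T} t′Z contains an η-net of size at most exp(Cw²/η²).

*The covariance identity.* Let P_t be the Ornstein–Uhlenbeck semigroup. For X and h in the Gaussian Sobolev space,

$$\operatorname{Cov}(X,h)=E\Big\langle\int_0^\infty e^{-t}P_t\nabla X\,dt,\ \nabla h\Big\rangle . \tag{7}$$

### 4.1 A one-sided minoration

The process in (2) is neither Gaussian nor symmetric. The following lemma replaces Sudakov's inequality for it. The proof uses the interpolation of Chatterjee (2005), in the form given for Gaussian functionals by Nourdin, Peccati and Viens (2014).

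**Lemma.** *Let X_a be centered functions of Z with Λ-Lipschitz gradients, and put d²(a, b) = Var(X_a − X_b). Suppose that E|∇X_a − ∇X_b|² ≤ Λd²(a, b) for all a and b, and let S = E sup_a X_a. Then the index set is covered by at most exp{C(S + 1)} balls of squared d-radius C(S + 1), where C depends only on Λ.*

*Proof.* Put F_a = ∇X_a and F̃_a = ∫₀^∞ e^{−t}P_tF_a dt. By (7),

$$\Gamma_{ab}=\langle F_a-F_b,\ \tilde F_a-\tilde F_b\rangle$$

has mean d² = d²(a, b). Also 4Γ_ab = Y₊² − Y₋², where Y_± = |F_a − F_b ± (F̃_a − F̃_b)|. These two variables are 4Λ-Lipschitz and have second moments at most 4Λd². With Δ_± = Y_± − EY_±,

$$4|\Gamma_{ab}-d^2|\le\sum_\pm\big(\Delta_\pm^2+4\sqrt\Lambda\,d\,|\Delta_\pm|+16\Lambda^2\big).$$

For d ≥ d₀(Λ), the event Γ_ab < d²/2 thus forces max|Δ_±| to exceed a fixed multiple of d. Concentration gives

$$E(d^2/2-\Gamma_{ab})_+\le Ce^{-cd^2}. \tag{8}$$

Suppose that N = ⌈exp(γD²)⌉ indices are pairwise more than D ≥ d₀ apart, where 0 < γ ≤ c/2. Let g₁, …, g_N be independent N(0, D²/4) variables, independent of Z. Define

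$$\Phi(t)=E\log\sum_j\exp\big(\sqrt t\,X_j+\sqrt{1-t}\,g_j\big),$$

and let w_j be the normalized terms of the sum. Applying (7) to the X_j and integration by parts to the g_j, and then using (8),

$$\dot\Phi(t)=\tfrac14E\sum_{j\ne k}w_jw_k(\Gamma_{jk}-D^2/2)\ge-CN^2e^{-cD^2}\ge-C .$$

Consequently S + log N ≥ E max g_j − C ≥ c₀D√(log N) − C for an absolute c₀ > 0. Requiring also γ ≤ c₀²/4 gives S ≥ γD² − C. This is false when D² is a sufficiently large multiple of S + 1. For that D, a maximal separated set has fewer than N elements and provides the cover. ∎

### 4.2 Structure of a library that cannot compress noise

Call ψ a *cost* if it is even, Lipschitz, not identically zero, and satisfies Eψ(ζ) = 0. Put

$$X_B=\sum_i\omega_i\psi(u_i'Z),\qquad \kappa_p(\psi)=p^{-1}E\sup_BX_B .$$

The index (2) corresponds to ψ(x) = √(2/π) − |x|.

To *align* a marked basis is to permute its columns, together with their marks, and to change their signs. Alignment does not affect X_B, the candidate estimators or their estimated risks.

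Call a library *δ-thin* if its members can be aligned and divided into at most e^{δp} cells with two properties. The members of a cell have a common mark vector. For each cell there is an orthogonal V such that

$$E\sup_{U\in\text{cell}}|(U-V)'Z|^2\le\delta p . \tag{9}$$

**Theorem 3.** *For every cost ψ and every m there is a constant C such that the following hold for all p and all libraries. With ε = κ_p(ψ) + 1/p, the library is δ-thin for δ = Cε log(e + 1/ε). Conversely, a δ-thin library with δ ≥ 1/p has κ_p(ψ) ≤ C√δ. In particular, if κ_p(ψ) → 0 for one cost, then it does so for every cost.*

*Proof.* Within a cell, X_B differs from the corresponding sum in the basis V by at most C√p |(U − V)′Z|. The converse follows from this, (6) and (9).

For the direct assertion, replace ψ by Eψ((x + ζ)/√2). By Jensen's inequality this does not increase κ_p(ψ). It multiplies the Hermite coefficients by nonzero factors, so the result is again a cost. We may therefore assume that ψ̇ and ψ̈ are bounded.

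*Step 1: few cells.* Expand ψ = Σa_kh_k in orthonormal Hermite polynomials. Only even k ≥ 2 occur, and Σk²a_k² < ∞. Some a_k with k ≥ 4 is nonzero, because a nonconstant quadratic is not Lipschitz.

For B = (U, ω) and B₀ = (V, ν), put O = U′V. Then

$$\operatorname{Var}(X_B-X_{B_0})=\sum_ka_k^2v_k,\qquad E|\nabla X_B-\nabla X_{B_0}|^2=\sum_kk\,a_k^2v_k,$$

where, since (O_ij²) is doubly stochastic,

$$v_k=\sum_{i,j}O_{ij}^2\big[(\omega_i-\nu_j)^2+2\omega_i\nu_j(1-O_{ij}^{k-2})\big].$$

For even k ≥ 4 we have v₂ ≤ v₄ ≤ v_k ≤ kv₄. Both series are thus comparable to v₄, and the Lemma applies. It divides the library into at most exp(Cεp) cells, each with a center (V, ν) relative to which v₄ ≤ Cεp.

*Step 2: alignment.* We use the familiar fact that an orthogonal matrix with nearly maximal sum of fourth powers is close to a signed permutation (compare Zhai et al. 2020). Let M_i = max_j O_ij². Then v₄ ≥ 2Σ(1 − M_i), so at most v₄ rows have M_i ≤ 1/2. The other rows attain their maxima in distinct columns. Align B so that these maxima lie on the diagonal and every O_ii ≥ 0. With H = O − I,

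$$\|H\|^2=2\sum_i|H_{ii}|\le4\sum_i(1-M_i)\le2v_4,\qquad \#\{i:\omega_i\ne\nu_i\}\le3v_4 . \tag{10}$$

The last bound holds because a row with M_i > 1/2 and a mismatched mark contributes more than 1/2 to v₄.

*Step 3: displacement of random signs.* The reflection example shows that (10) does not imply (9). To go further, we represent G = V′Z as a mixture of non-Gaussian product laws. The mixture is designed so that any displacement of the conditional mean raises X_B.

Let M = sup|ψ̈| and β = mM + 4. The odd functions x and ψ̇(x) are linearly independent, since ψ̇ is bounded and nonzero. Hence there are α > 0 and odd functions χ₁, …, χ_m, bounded by one, with

$$E[\zeta\chi_j(\zeta)]=\alpha,\qquad E[\dot\psi(\zeta)\chi_j(\zeta)]=-\beta\alpha/j .$$

Let s be a vector of independent random signs. Given s, draw the G_i independently with densities φ(x){1 + s_iχ_{ν_i}(x)}. Unconditionally G is standard normal. Conditionally,

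$$E[G_i|s]=\alpha s_i,\quad E[G_i^2|s]=1,\quad E[\psi(G_i)|s]=0,\quad E[\dot\psi(G_i)|s]=-\beta\alpha s_i/\nu_i .$$

Since U′Z = G + HG, Taylor's theorem gives

$$X_B\ge\sum_i\omega_i\psi(G_i)+\langle\omega\dot\psi(G),HG\rangle-\tfrac12mM|HG|^2,$$

where products of vectors are componentwise. Take conditional expectations. By conditional independence, the covariance terms are bounded by multiples of Σ|H_ii| and ‖H‖². Therefore (10) gives

$$E[X_B|s]\ge-\beta\alpha^2\langle(\omega/\nu)s,Hs\rangle-\tfrac12mM\alpha^2|Hs|^2-C\epsilon p .$$

Because I + H is orthogonal, ⟨s, Hs⟩ = −|Hs|²/2. Also |ω/ν − 1|² ≤ Cεp by (10). Thus

$$E[X_B|s]\ge2\alpha^2|Hs|^2-C\sqrt{\epsilon p}\,|Hs|-C\epsilon p\ \ge\ \alpha^2|Hs|^2-C\epsilon p .$$

Take the supremum over the cell and then the expectation. Since E sup_B E[X_B|s] ≤ pκ_p(ψ),

$$E\sup_{\text{cell}}|Hs|^2\le C\epsilon p . \tag{11}$$

*Step 4: Gaussian displacement.* The function a ↦ E sup|H(as)|² is convex. Its maximum on [−T, T]^p is attained at a vertex and equals T² times the left side of (11). Split the coordinates of G at modulus T, and use that H has operator norm at most 2. This yields

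$$E\sup_{\text{cell}}|HG|^2\le CT^2\epsilon p+8p\,E[\zeta^2;|\zeta|>T]\le Cp\,(T^2\epsilon+e^{-T^2/4}).$$

The choice T² = 4 log(e + 1/ε) proves (9). Finally, split each cell according to the aligned mark vector. By (10), this multiplies the number of cells by at most exp{Cpε log(e + 1/ε)}. ∎

### 4.3 From noise to every signal

For a mark vector ν and μ, x ∈ ℝ^p, compare the laws of (ν_I, μ_I, x_I) and (ν_I, μ_I, ζ). Here I is uniform on {1, …, p} and independent of ζ. Let W(ν, μ, x) be their quadratic transport distance, computed over couplings that preserve the mark. The triangle inequality gives

$$|W(\nu,\mu,x)-W(\nu,\tilde\mu,\tilde x)|\le p^{-1/2}\big(2|\mu-\tilde\mu|+|x-\tilde x|\big). \tag{12}$$

The next theorem says that, in all bases at once, the noise coefficients look Gaussian and independent of the signal coefficients.

**Theorem 4.** *Fix m. Suppose the libraries are δ_p-thin with δ_p → 0, and are aligned accordingly. Then, for every r > 0,*

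$$\sup_{\xi\in\mathcal B(r)}E\sup_{B\in\mathcal L_p}W^2(\omega,U'\xi,U'Z)\to0 .$$

*Proof.* First fix ν and μ ∈ 𝓑(r). Classify the indices by mark and by the interval of length η that contains μ_i. At most rp^{1/3} indices have |μ_i| > p^{1/3}, so the number of nonempty classes is o(p).

Let a(k) be the expected squared transport distance between the empirical law of k standard normal variables and N(0, 1). It tends to zero, so ka(k) ≤ ηk + C_η. Within each class, couple the noise coordinates optimally and resample the signal coordinate independently. This gives EW²(ν, μ, Z) ≤ η² + η + o(1). Since η is arbitrary,

$$\sup_{\nu}\ \sup_{\mu\in\mathcal B(r)}EW^2(\nu,\mu,Z)\to0 . \tag{13}$$

Now consider a cell with center V. Write δ = δ_p and (U − V)′ = HV′ as before. Orthogonality of I + H gives |H′x| = |Hx| for all x. By (9), the set {U′ξ : U in the cell} has Gaussian width at most

$$|\xi|\,E\sup|H'Z|\le p\sqrt{r\delta}.$$

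It therefore contains a δ^{1/4}√p-net of size at most exp(Cr√δ p). By (12),

$$\sup_BW\le2\delta^{1/4}+p^{-1/2}\max_{\text{cells}}\sup_U|(U-V)'Z|+\max_{\text{cells}}\ \max_{\mu\in\text{net}}W(\nu,\mu,V'Z).$$

Each of the last two terms is a maximum of e^{o(p)} functions of Z with Lipschitz constants at most 2p^{−1/2}. Their means tend to zero uniformly, by (9) and (13). Inequality (6) completes the proof. ∎

### 4.4 Adaptation

We now prove Theorem 1.

*(a) implies (b).* Theorems 3 and 4 apply. Fix B and θ ∈ Θ_K, and let W be the distance in Theorem 4. The functions

$$\theta_j(\mu+x)-\mu\qquad\text{and}\qquad\theta_j(\mu+x)-\mu-x$$

are 3K-Lipschitz and vanish at the origin. For each, the mean squares under the two laws differ by at most 9K²(2√(1+r) W + W²).

To handle the derivative term in (3), let y and ỹ be the two values of μ + x under an optimal coupling. Then E(y − ỹ)² ≤ 2W², and ỹ has density at most 1/2. For any h > 0, a given point lies between y and ỹ with probability at most h + 2W²/h². Take h = W^{2/3} and integrate against the variation measures of the θ̇_j. The two averages of θ̇ differ by at most 3mKW^{2/3}.

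Under the second law, Stein's identity shows that the summand of (3), with the true variance, has mean ρ. Substituting σ̂² adds an error of at most (2K + 1)|σ̂² − σ²|. Restoring the scale, we obtain numbers e_p(r) > 0 such that, for all K and σ,

$$\sup_{\xi\in\mathcal B(r)}E\sup_{B,\ \theta\in\Theta_K}(|\hat\rho-\rho|+|L-\rho|)\le K^2\sigma^2e_p(r). \tag{14}$$

They are nondecreasing in r and tend to zero for each r.

*(a) implies (c).* Choose r_p → ∞ and K_p → ∞ so slowly that K_p²e_p(r_p) → 0. By (14), ξ̂_{K_p} matches ρ\*(Θ_{K_p}, ·) on every ball. It remains to show that ρ\*(Θ_K, ξ) − ρ\*(Θ_∞, ξ) → 0 as K → ∞, uniformly in p and ξ ∈ 𝓑(r).

Fix a marked basis and η > 0. On a mark carried by fewer than ηp coordinates, the identity rule contributes at most η to the risk. For any other mark, let μ have the symmetrized empirical law of the corresponding signal coefficients. Then Eμ² ≤ r/η. Symmetrization does not change the average risk of an odd rule.

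Let f be the density of Y = μ + ζ. The best odd rule is the Bayes rule y + ḟ(y)/f(y). We regularize it in the spirit of Zhang (1997), using

$$y+\chi(y)\,\dot f(y)/(f(y)+T^{-2}).$$

Here χ is a smooth even cutoff with values in [0, 1], equal to one on [−T, T]. The derivatives of f up to third order are bounded by absolute constants. So this rule meets the requirements of Θ_K for a K depending only on T. Since ḟ(Y)/f(Y) = −E(ζ|Y) has fourth moment at most 3, the Cauchy–Schwarz inequality bounds the excess risk by

$$\sqrt3\,\{P(|Y|>T)+2/T\}^{1/2}.$$

This tends to zero uniformly as T → ∞. Letting η → 0 proves (c).

*Each of (b) and (c) implies (d).* For (b), use ξ̂₂. For (c), note that Θ_ST ⊂ Θ_∞.

*(d) implies (a).* As in Pinsker (1980), use a Gaussian prior that concentrates on the ball. Let ξ ~ N(0, τI) with τ = r/2. The Bayes estimator is cz with c = τ/(1 + τ), and the Bayes risk is c.

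Projecting an estimator onto 𝓑(r) does not increase its risk there. Outside the ball, the projected estimator has risk at most 4 ave(ξ²), which contributes o(1) to the prior mean. Hence any nonnegative benchmark b that can be matched on 𝓑(r) satisfies

$$\liminf_{p\to\infty} E\,b(\xi)\ge c . \tag{15}$$

Let q(μ, t) be the risk at μ of the scalar rule c sgn(Y)(|Y| − t)₊, where Y = μ + ζ. Direct differentiation gives

$$\partial_tq=-2c^2E(|Y|-t)_++2c\mu\{P(Y>t)-P(Y<-t)\},$$

$$\partial_t^2q=2c^2P(|Y|>t)-2c\mu\{\phi(t-\mu)-\phi(t+\mu)\}\le2 .$$

Define ψ(x) = −∂_t q(√τ x, 0). This function is even, Lipschitz and positive at zero. Its mean is 2cE[(cY − μ) sgn Y] under the prior, which vanishes because E(μ|Y) = cY. So ψ is a cost.

Use threshold tω_i on coordinate i. At t = 0 the fit is cz in every basis. Therefore

$$\rho^*(\Theta_{ST},\xi)\le R(cz,\xi)-\frac tp\sup_B\sum_i\omega_i\psi(u_i'\xi/\sqrt\tau)+m^2t^2 .$$

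Take prior means and set t = κ_p(ψ)/(2m²). Then

$$E\rho^*(\Theta_{ST},\xi)\le c-\kappa_p(\psi)^2/(4m^2).$$

By (15), κ_p(ψ) → 0. Theorem 3 now gives κ_p → 0. ∎

### 4.5 Confidence sets

The first part of the Corollary follows from (4), (14) and Markov's inequality, with ε_p = e_p(r_p)^{1/2}.

For the second part, take θ_j = jb, where b is smooth, odd, compactly supported, nonzero, and small enough that θ ∈ Θ₁. Then ψ(x) = xb(x) − ḃ(x) is a cost. At ξ = 0, uniformly in B,

$$L-\hat\rho=2p^{-1}X_B+1-\operatorname{ave}(Z^2)+o_P(1).$$

Choose B̂ to maximize X_B to within one. By concentration, L − ρ̂ = 2κ_p(ψ) + o_P(1). Theorem 3 keeps κ_p(ψ) away from zero along a subsequence, and along it the coverage tends to zero. ∎

### 4.6 Economical bases

We prove Theorem 2, beginning with necessity. Use the prior of Section 4.4. For 0 < t ≤ 1 − c, take f_i = c + t when i ≤ k and f_i = c otherwise. The resulting risk is

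$$R(cz,\xi)-\frac{2ct-\tau t^2}{p}\sum_{i\le k}\big[(u_i'\xi)^2/\tau-1\big]+\frac kp(1+\tau)t^2 .$$

Since τt ≤ c, it follows that Eρ\*_M(ξ) ≤ c − ctκ_p^M + (1 + τ)t². For small t this contradicts (15) unless κ_p^M → 0.

For sufficiency, suppose κ_p^M → 0. Let 𝓟 be the set of projections onto the initial spans of the bases. The Lemma, applied to X_P = |PZ|² − tr P, divides 𝓟 into e^{o(p)} cells of Frobenius diameter o(√p). Fix P⁰ in a cell and put Q⁰ = I − P⁰. Then

$$E(X_P\mid Q^0Z)=|PQ^0Z|^2-\|(P-P^0)Q^0\|^2 .$$

Jensen's inequality gives E sup_cell |PQ⁰Z|² = o(p). Hence the set

$$T(P^0)=\{Q^0Px:\ |x|\le1,\ P\text{ in the cell}\}$$

has Gaussian width o(√p), uniformly in P⁰. For any fixed integer J, it has a 1/J-net of size e^{o(p)}.

Rounding f to multiples of 1/J changes the risk by at most 2(1 + r)/J. The rounded smoother is J⁻¹ΣP_l for a chain P₁ ≤ … ≤ P_J in 𝓟. With Q_l = I − P_l and w_l = (2l − 1)/J², its risk is

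$$p^{-1}\sum_{l=1}^J\big(w_{J+1-l}\operatorname{tr}P_l+w_l|Q_l\xi|^2\big). \tag{16}$$

Classify the chains by the cells of their members, and choose a reference chain (P_l⁰) in each class. Choose a net point v_l ∈ T(P_l⁰) for each l. Let Π project onto the smallest subspace that contains v₁, …, v_J and is invariant under the reference chain. This subspace has dimension at most J(J + 1), and Π commutes with every P_l⁰. Thus

$$\tilde P_l=P_l^0+\Pi Q_l^0$$

is again a chain of projections. All these choices together produce e^{o(p)} chains.

Given ξ ≠ 0 and an original chain, take v_l within 1/J of Q_l⁰P_lξ/|ξ|. Since Πv_l = v_l,

$$|(I-\tilde P_l)\xi|\le\big|Q_l^0\xi-|\xi|v_l\big|\le|Q_l\xi|+|\xi|/J .$$

The same bound is trivial at ξ = 0. Also tr P̃_l ≤ tr P_l + o(p). By (16), the new list contains a smoother with risk at most ρ\*_M(ξ) + 5(1 + r)/J + o(1).

For each smoother A in the list, |Az − ξ| and |Az − z| are 1-Lipschitz functions of Z. By (4) and (6), its loss and its estimated risk p⁻¹(|Az − z|² + 2σ̂² tr A) − σ̂² approach its risk uniformly over the list. Minimize estimated risk over the list, and let J → ∞ slowly. The resulting estimator matches ρ\*_M on every ball. ∎
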